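# When Does Data-Driven Feedback Linearization Preserve the Rhythm of a Periodic Orbit with Impacts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data-driven feedback linearizing controller of Shenoy et al. when the stable periodic orbit in the zero dynamics contains an impact, as it does in walking. Events that fall between samples can cause chaos at arbitrarily small sampling times $T$. We consider SISO plants with noise-free measurements, initial states near the orbit, small $T$, and an input gain known within an explicit margin. An impact may reset the internal states and the last controllable state, but not the output.

If the impact on the orbit leaves that controllable state unchanged, we prove that the impact times converge exponentially to an orbit of a circle homeomorphism. The step durations then have zero entropy and asymptotically fluctuate by $O(T^2)$. The same holds when the state does jump, provided that the internal dynamics is affine in it and that the input gain and impact surface do not depend on it. The input then has peaks of order $1/T$. The affine structure cannot be dropped: for every plant of the second kind, adding a large quadratic term produces step sequences of positive entropy for all small $T$.

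## I. INTRODUCTION

Feedback linearization can be carried out without a model by sampling quickly and estimating the unknown nonlinearity from recent data. The idea comes from model-free control [3], and stability was proved in [2]. Shenoy, Saradagi, Pasumarthy and Chellaboina [1] considered zero dynamics with a stable periodic orbit and derived bounds on the controllable states. Their motivating application is the torso of a biped, although their plant is smooth.

A gait contains impacts, and these are not synchronized with the controller's clock. We ask what the controller of [1] does to the gait itself. Does the walker still keep a regular rhythm?

Available stability results do not settle this. Continuous-time, model-based designs stabilize a gait when the impact preserves the zero dynamics manifold and the output converges fast enough [4], [6]. The invariance can also be created by updating the output after each impact [5]. Input-to-state stability of hybrid orbits [7] bounds the distance to the orbit under perturbations, and practical stability under sampling is known for smooth zero dynamics [8]. Such bounds do not describe the motion inside the resulting neighborhood.

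That motion can be complicated. Glendinning and Kowalczyk [9] showed that sampling a switching decision can replace a stable limit cycle by a chaotic attractor at arbitrarily small sampling times. A related effect makes the derivatives of time-stepping schemes inconsistent at discontinuities [10].

The same difficulty arises when exact feedback linearization is implemented with a hold. Suppose the cancelled nonlinearity jumps by $a$ at time $sT$. The input is out of date until the next sample, and this displaces the state by about $aT(\lceil s\rceil-s)$. The displacement is small, but its derivative with respect to the impact time is not.

The data-driven controller behaves differently. Its estimator sees the plant through a B-spline kernel, whose low-order discrete moments do not depend on where the impact falls. This property of B-splines is classical [11]. It is used to locate impulses from samples [12], and similar conditions reduce grid dependence in immersed boundary methods [13]. We derive its consequences for the nonlinear closed loop. Under assumptions A1–A3 below, near the orbit and for small $T$, the contributions are:

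1. We reduce the impact times to a circle homeomorphism when the impact on the orbit does not move the controllable states, or when the internal dynamics is affine in the state that jumps (Theorem 1). Any Hurwitz feedback gain is allowed, and impacts need not be detected.
2. We show that, for given zero dynamics, this conclusion holds for every choice of internal dynamics if and only if the impact on the orbit does not move the controllable states (Theorem 2).

## II. NOTATIONS

Constants $C$, and those in $O(\cdot)$, may depend on the plant and the controller parameters. They do not depend on $T$, on time, or on the solution. Throughout, $T$ is sufficiently small.

We write $k=\lfloor t/T\rfloor$ and identify a sequence indexed by $k$ with its zero-order hold. Solutions are right-continuous. We set $\nabla Y(t)=Y(t)-Y(t-1)$. The truncated power $a_+^j$ equals $a^j$ for $a\ge0$ and $0$ for $a<0$, with $0^0=1$.

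For a bounded real sequence, let $\mathcal M(n,\epsilon)$ be the largest number of its blocks of length $n$ that are pairwise more than $\epsilon$ apart in the maximum norm. The *entropy* of the sequence is $\lim_{\epsilon\to0}\limsup_n n^{-1}\log\mathcal M(n,\epsilon)$.

## III. PRELIMINARIES AND PROBLEM FORMULATION

### A. Standard Facts

Let $\chi_a(t)=(t+a)_+^{\rho-1}/(\rho-1)!$. The cardinal B-spline $N(a)=\nabla^\rho\chi_a(0)$ is nonnegative, is supported in $[0,\rho]$, and has integral one. It is Lipschitz if $\rho\ge2$. For all real $s$ [11],

$$\sum_kN(k-s)=1,\qquad\text{and, if }\rho\ge2,\qquad\sum_k(k-s)N(k-s)=\frac\rho2. \tag{1}$$

Let $\mathcal S$ be the set of functions $\sum_{j\ge0}b_jN(\cdot-j)$ with exponentially decaying coefficients. The corresponding sums for a function in $\mathcal S$ are also independent of $s$.

Suppose nonnegative numbers satisfy $a_k\le\mu^m\max_{1\le j\le m}a_{k-j}+b_k$ for $k\ge k_0$, where $0<\mu<1$. By induction,

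$$a_k\le\mu^{k-k_0}\max_{1\le j\le m}a_{k_0-j}+\sum_{j=k_0}^k\mu^{k-j}b_j. \tag{2}$$

An increasing homeomorphism $R$ of $\mathbb R$ with $R(s+1)=R(s)+1$ has a rotation number satisfying $|R^n(s)-s-n\operatorname{rot}R|<1$. The induced circle map has zero topological entropy [14].

### B. Plant and Controller

The state is $x=(\xi,\eta)$ with $\xi\in\mathbb R^\rho$, and $(A,B)$ is the chain of $\rho$ integrators. The plant is

$$\begin{aligned}&\dot\xi=A\xi+B\big(\alpha(x)+\beta(x)u\big),\qquad\dot\eta=f_0(\xi,\eta),\qquad y=\xi_1,\\&x\mapsto\big(\xi+BJ(x),\ \Delta(x)\big)\quad\text{when }x\text{ reaches }\Sigma.\end{aligned} \tag{3}$$

The impact times are $t_1<t_2<\cdots$. We put $s_n=t_n/T$ and $J_n=J(x(t_n^-))$, and call $[t_n,t_{n+1})$ *step* $n$.

The controller uses a gain estimate $\hat\beta$, a window length $m\ge\rho+1$, and a row vector $K$ such that $A_K=A+BK$ is Hurwitz. Put $v=\hat\beta u$. For $1\le i\le\rho+1$, let $E_i[Y]$ be the $(i-1)$st derivative at $0$ of the least-squares polynomial of degree at most $\rho$ fitted to $Y(0),\dots,Y(1-m)$.

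Let $y_v$ solve $y_v^{(\rho)}=v$ with zero state at $kT$, and set $Y_k(t)=(y-y_v)((k+t)T)$. The control law is

$$\hat\xi_{i,k}=T^{1-i}E_i[Y_k],\qquad\hat\alpha_k=T^{-\rho}E_{\rho+1}[Y_k],\qquad v_k=-\hat\alpha_k+K\hat\xi_k. \tag{4}$$

This is the extended-state estimator and controller of [1], written in polynomial form. It is applied for $k\ge l$, where $l\ge m$ is fixed. The first $l$ inputs are fixed numbers independent of $T$.

The functional $E_{\rho+1}$ annihilates polynomials of degree below $\rho$ and maps $t^\rho/\rho!$ to $1$. Hence

$$E_{\rho+1}[Y]=\sum_{j=0}^{m-1-\rho}c_j\nabla^\rho Y(-j),\qquad\sum_jc_j=1.$$

Put $\omega=\sum_j|c_j|$. For the shortest window, $m=\rho+1$, we have $\omega=1$.

### C. Problem Formulation and Assumptions

We seek the asymptotic behavior of $t_n$ for fixed small $T$ under the following assumptions.

**A1.** The functions $\alpha,\beta,f_0,J,\Delta$ are smooth and $\Sigma$ is closed. There is a solution $\gamma$ of $\dot\eta=f_0(0,\eta)$ such that $x^*(t)=(0,\gamma(t))$, $0\le t\le P$, meets $\Sigma$ only at $t=P$, and $\gamma(0)=\Delta(x^*(P))$. Near $x^*(P)$, the set $\Sigma$ is a smooth hypersurface $\{H=0\}$ crossed transversally. The return map of the hybrid zero dynamics $\dot\eta=f_0(0,\eta)$, $\eta\mapsto\Delta(0,\eta)$ has a Schur stable Jacobian at this orbit.

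Write $\mathcal O=x^*([0,P])$, $x^+=x^*(0)$, $x^-=x^*(P)$, $x_c=x^*(P/2)$ and $J_*=J(x^-)$. We extend $x^*$ slightly beyond $[0,P]$ by the flow.

**A2.** If $\rho=1$, then $J\equiv0$. If $J_*\ne0$, then $\beta$ and $\Sigma$ do not depend on $\xi_\rho$.

**A3.** The relative gain error $\varepsilon(x)=\beta(x)/\hat\beta-1$ satisfies $\omega\max_{\mathcal O}|\varepsilon|<1$.

For the shortest window, A3 reads $0<\beta/\hat\beta<2$ on the orbit. In particular, $\beta$ need not be constant.

## IV. SAMPLED-DATA EQUIVALENT OF THE CLOSED LOOP

Collect the unknown terms in a measure, taken to be zero for $t<0$:

$$d\Psi=\psi\,dt+\sum_nJ_n\delta_{t_n},\qquad\psi=\alpha(x)+\varepsilon(x)v.$$

Then $d\xi=(A\xi+Bv)\,dt+B\,d\Psi$. Define

$$W(a)=\sum_jc_jN(a-j),\qquad G(t,s)=\mathbf 1_{t\ge s}-\int_{-\infty}^tW(\lfloor t'\rfloor-s)\,dt',$$

$$p(t)=\int G(t/T,t'/T)\,d\Psi(t'),\qquad\zeta=\xi-pB,\qquad z=(\zeta,\eta).$$

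The scalar $p$ is the part of the accumulated disturbance that the controller has not yet cancelled. Note that $\int W=1$, $\int|W|\le\omega$ and $\sum_k|W(k-s)|\le\omega$. Finally, set

$$F(z)=(A_K\zeta,\ f_0(\zeta,\eta)),\qquad h(z,p)=f_0(\zeta+pB,\eta)-f_0(\zeta,\eta),\qquad e_k=\hat\xi_k-\zeta(kT).$$

**Proposition 1.** *The function $\zeta$ is continuous, including at impacts. For $k\ge l$,*

$$\hat\alpha_k=\frac1T\int W(k-t'/T)\,d\Psi(t'),\qquad e_k=\int V(k-t'/T)\,d\Psi(t'), \tag{5}$$

*and between impacts*

$$\dot z=F(z)+\Big(pAB+BK\big[\zeta(kT)-\zeta(t)+e_k\big],\ h(z,p)\Big). \tag{6}$$

*Here $V_i=T^{\rho-i}W_i$ for $i<\rho$, and $V_\rho\in\mathcal S$. The kernels $W(a)$, $W_i(a)$, $V_\rho(a)$ and $G(s+a,s)$ are bounded, independent of $T$, and zero for $a\notin[0,m]$. If $\rho\ge2$, the first three are Lipschitz, and $G(t,s)-\mathbf 1_{t\ge s}$ is Lipschitz in $s$.*

*Proof.* For $t\le kT$, Taylor's formula gives

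$$(y-y_v)(t)=\sum_{i=1}^\rho\xi_i(kT)\frac{(t-kT)^{i-1}}{(i-1)!}-\int_{(t,kT]}\frac{(t-t')^{\rho-1}}{(\rho-1)!}\,d\Psi(t').$$

Apply the functionals $E_i$, which are exact on polynomials of degree at most $\rho$. Since $E_{\rho+1}[\chi_a]=W(a)$, we obtain the first formula in (5). We also obtain

$$\hat\xi_{i,k}-\xi_i(kT)=T^{\rho-i}\int W_i(k-t'/T)\,d\Psi(t'),\qquad W_i(a)=E_i[\chi_a]-\frac{a_+^{\rho-i}}{(\rho-i)!}.$$

Each $W_i$ vanishes for $a<0$. It also vanishes for $a\ge m-1$, where $\chi_a$ is a polynomial on the window. The support of $G$ follows from (1).

Adding $p(kT)B$ gives the second formula in (5), with

$$V_\rho(a)=E_\rho[\chi_a]-\sum_{j\ge1}W(a-j).$$

The functional $E_\rho$ is a combination of the differences $\nabla^{\rho-1}Y(-j)$, with coefficients summing to one. Moreover $\nabla^{\rho-1}\chi_a(-j)=\sum_{i\ge j}N(a-i)$. The tails of the two terms in $V_\rho$ therefore cancel, and $V_\rho\in\mathcal S$. The Lipschitz properties follow from these formulas.

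Finally, $dp=d\Psi-\hat\alpha_k\,dt$. Hence $d\zeta=(A\xi+BK\hat\xi_k)\,dt$, which gives (6). ∎

Equation (6) suggests the *limit system*

$$\dot z=F(z),\qquad z\mapsto\bar\Delta(z)=(\zeta,\Delta(z))\quad\text{on }\Sigma. \tag{7}$$

The jump $J$ does not appear in it. The Jacobian of its return map is block triangular, with blocks $e^{A_KP}$ and the Jacobian in A1. Thus $x^*$ is an exponentially stable orbit of (7).

Let $\Phi_1$ and $\Phi_2$ be the transition matrices of the linearization of (7) along the first and second halves of the orbit. Put

$$\ell=\frac{DH(x^-)}{DH(x^-)F(x^-)},\qquad S=D\bar\Delta(x^-)+\big[F(x^+)-D\bar\Delta(x^-)F(x^-)\big]\ell.$$

Here $S$ is the usual saltation matrix. The monodromy matrix $M=\Phi_1S\Phi_2$ has the simple eigenvalue $1$, with eigenvector $F_c=F(x_c)$. Its other eigenvalues lie in the open unit disc. Also $\ell\Phi_2F_c=1$ and $\Phi_1F(x^+)=F_c$.

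## V. RESPONSE OF THE ESTIMATOR TO AN IMPACT

When $J_*\ne0$, the controller answers each impact with a large, short input pulse. We now compute its leading part. If $J_*=0$, all quantities marked $L$ below, as well as $\Lambda$ and $\kappa$, are zero.

Let $\varepsilon_0=\varepsilon(x^+)$. Since $\omega|\varepsilon_0|<1$, a Neumann series gives a solution $U\in\mathcal S$ of

$$U(a)+\varepsilon_0\sum_{j\ge1}\Big(\int_{j-1}^jW\Big)U(a-j)=W(a). \tag{8}$$

Summing over integer translates gives $(1+\varepsilon_0)\sum_kU(k-s)=1$. For an impact at time $sT$, set

$$v_k^L=-J_*T^{-1}U(k-s),\qquad d\Psi^L=J_*\delta_{sT}+\varepsilon_0v^L\,dt.$$

Define $\hat\alpha^L,e^L,p^L$ by substituting $\Psi^L$ for $\Psi$ in (5) and in the definition of $p$. By (8), $\hat\alpha^L=-v^L$. Consequently $p^L(t)=J_*\pi(t/T,s)$, where

$$\pi(t,s)=\mathbf 1_{t\ge s}\,(1+\varepsilon_0)\int_t^\infty U(\lfloor t'\rfloor-s)\,dt'.$$

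The leading forcing term in (6) and the *kick function* are

$$\Lambda=\big(p^LAB+e^L_\rho BKB,\ h(x^+,p^L)\big),\qquad\kappa(s)=\int_{\mathbb R}h\big(x^+,J_*\pi(t,s)\big)\,dt. \tag{9}$$

The function $\kappa$ has period one.

**Proposition 2.** *Under A1–A3, the following hold for some $\mu\in(0,1)$.*

*(a) Let $Y$ be any of $Tv^L$, $p^L$, $e^L$, $T^{-1}(e^L-e_\rho^LB)$ and $\Lambda$. Then $Y=0$ before $sT$, and $|Y(t)|\le C\mu^{t/T-s}$. Let $\tilde Y$ correspond to $\tilde s\in[s,s+D]$, with $D$ fixed. Then $|\tilde Y-Y|\le C(\tilde s-s)\mu^{t/T-s}$ for $t\ge\tilde sT$, and*

$$\int_{sT}^\infty(1+t/T-s)\,|\tilde Y-Y|\,dt\le CT(\tilde s-s). \tag{10}$$

*(b) We have $\int\Lambda\,dt=T(b_0,\kappa(s))$, with $b_0$ independent of $s$.*

*(c) The function $\kappa$ is constant if $J_*=0$, or if $f_0$ is affine in $\xi_\rho$.*

*Proof.* We may assume $J_*\neq0$, so that $\rho\ge2$. We have $e_k^L=J_*\bar V(k-s)$, where

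$$\bar V(a)=V(a)-\varepsilon_0\sum_{j\ge1}\Big(\int_{j-1}^jV\Big)U(a-j).$$

The functions $U$, $\bar V_\rho$ and $T^{-1}\bar V_i$ for $i<\rho$ vanish for $a<0$. They decay exponentially, as do their local Lipschitz constants. This gives the pointwise bounds in (a). The interval $[sT,\tilde sT)$ contributes at most $CT(\tilde s-s)$ to (10), so (10) follows.

Since $\bar V_\rho\in\mathcal S$, the sum $\sum_k\bar V_\rho(k-s)$ is independent of $s$. By (1), so is

$$\int\pi(t,s)\,dt=(1+\varepsilon_0)\sum_k\big(k+\tfrac12-s\big)U(k-s).$$

This proves (b). It also proves (c), since $h(x^+,\cdot)$ is linear in the affine case. ∎

## VI. CLOSED-LOOP BEHAVIOR OVER ONE STEP

We first bound a single solution. Let $v^*(x)=-\alpha(x)/(1+\varepsilon(x))$.

**Proposition 3.** *Under A1–A3, there are a bounded neighborhood $\mathcal D$ of $x_c$ and numbers $\lambda,\mu\in(0,1)$ such that, for small $T$, every solution starting in $\mathcal D$ exists for all time. Put $\varrho_n=T+\lambda^n\operatorname{dist}(x(0),\mathcal O)$. On step $n\ge1$,*

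$$|x(t_n^-)-x^-|+|t_{n+1}-t_n-P|+|z(t)-x^*(t-t_n)|\le C\varrho_n, \tag{11}$$

$$T|v|+|p|+|e|\le C\big(T+|J_n|\mu^{(t-t_n)/T}\big). \tag{12}$$

*On the part of the step with $t\ge t_n+P/3$,*

$$|v-v^*(x)|+|\dot x-F(x^*(t-t_n))|\le C\varrho_n. \tag{13}$$

*Proof.* Consider the region $\operatorname{dist}(z,\mathcal O)\le r$, $|p|\le\bar p$. If $J_*=0$, take $\bar p=r$. Choose $r$ so small that $\vartheta=\omega\sup|\varepsilon(x)|<1$ in this region. If $J_*\ne0$, A2 makes this choice independent of $\bar p$.

Suppose that, so far, the solution has stayed in the region, its impacts have been at least $P/2$ apart, and $|J_n|\le|J_*|+1$. By (5) and $v_k=-\hat\alpha_k+K\zeta(kT)+Ke_k$,

$$|v_k|\le(\vartheta+CT)\max_{1\le j\le m}|v_{k-j}|+C+C'T^{-1}|J_n|\,\mathbf 1_{0\le k-s_n\le m}.$$

Now (2) gives the bound on $v$ in (12), because contributions from earlier impacts are exponentially small in $1/T$. The bounds on $p$ and $e$ follow from their kernels. The coefficient of $|J_n|$ in these bounds does not depend on $\bar p$. When $J_*\ne0$, we can therefore fix $\bar p$ so large that the constraint on $p$ is never reached. When $J_*=0$, it is not reached as long as $x(t_n^-)$ is close enough to $x^-$.

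By (12), the perturbation of $F$ in (6) has $L^1$ norm $O(T)$ over a step. Also $x-z=O(T)$ after the first quarter of the step. Gronwall's inequality shows that $z$ follows (7) within $O(T)$. By A1 and A2, the next impact can occur only near $x^-$. By transversality, it occurs within $O(T)$ of the impact of (7). Therefore

$$z(t_{n+1}^-)=\mathcal P(z(t_n^-))+O(T),$$

where $\mathcal P$ applies $\bar\Delta$ and then follows $F$ to $\Sigma$.

The map $\mathcal P$ is a contraction near $x^-$ in a suitable norm. The first $l$ inputs move the state by $O(T)$, so the initial half step is covered by the same argument. For small $\mathcal D$ and $T$, induction on $n$ maintains all the conditions assumed above and proves (11).

For (13), put $\nu=v-v^*(x)$, so that $\psi=-v^*(x)+\varepsilon\nu$. After $t_n+P/5$ the input is bounded, and $v^*(x(t))$ is Lipschitz in $t$. Since $\int W=1$, equations (4) and (5) give

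$$|\nu(t)|\le\vartheta\sup_{[(k-m)T,\,kT)}|\nu|+C\varrho_n\qquad(t\ge t_n+P/4).$$

By (2), $\nu=O(\varrho_n)$ after $t_n+P/3$. Since $\dot\xi_\rho=(1+\varepsilon)\nu$, this proves (13). The same argument applies just before $t_1$. ∎

Call step $n$ *settled* if $\varrho_n\le2T$. We next compare two solutions. The second carries a tilde. It may be shifted in time by a multiple of $T$, and its impacts may be renumbered.

The prefix $\delta$ denotes the second solution minus the first, at equal times. Let $\bar t_n$ be the last sampling instant not after $t_n-P/2$, and set

$$d_n=\tilde t_n-t_n,\qquad X_n=\delta z(\bar t_n),\qquad Q_n=\sup_{[\bar t_n-mT,\,\bar t_n)}|\delta\psi|.$$

Thus $Q_n$ measures the difference between the memories of the two controllers.

**Proposition 4.** *Let A1–A3 hold and fix $D$. Suppose steps $n-1$ and $n$ of both solutions are settled and $|d_n|\le DT$. For small $T$,*

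$$|X_n+d_nF_c|\le C_*T,\qquad Q_n\le CT, \tag{14}$$

$$d_n=-\ell\Phi_2X_n+O\big(T(|X_n|+Q_n)\big), \tag{15}$$

$$X_{n+1}=MX_n+T\Phi_1\big(0,\kappa(\tilde s_n)-\kappa(s_n)\big)+O\big(T(|X_n|+Q_n)\big), \tag{16}$$

$$Q_{n+1}\le C(|X_n|+TQ_n). \tag{17}$$

*The constant $C_*$ is independent of $D$. The other constants and the threshold for $T$ may depend on $D$.*

*Proof.* By (11), $X_n=-d_nF_c+O(T+d_n^2)$. By (13), $\psi=-v^*(x_c)+O(T)$ near $\bar t_n$ for both solutions. This gives (14).

The remaining argument is symmetric in the two solutions, so assume $d_n\ge0$. Write $X=|X_n|+TQ_n$.

**Before the impacts.** Let $w_k$ be the supremum of $|\delta\psi|$ on the $k$th sampling interval, truncated at the current time if necessary. Where the inputs are bounded and the windows contain no impact,

$$|\delta\psi|\le(\vartheta/\omega)|\delta v|+C|\delta z|+C|\delta p|,\qquad|\delta p|+|\delta e|\le CT\max_{0\le j\le m}w_{k-j}.$$

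Together with (4) and (5), this yields

$$w_k\le(\vartheta+CT)\max_{1\le j\le m}w_{k-j}+C\sup|\delta z|, \tag{18}$$

where the supremum is over the same interval as in $w_k$.

By (2), (6) and Gronwall's inequality, $|\delta z|\le CX$ on $[\bar t_n,t_n)$. On this interval the difference equation is $\delta\dot z=DF(x^*)\delta z+O(T(|X_n|+Q_n))$. Hence

$$\delta z(t_n^-)=\Phi_2X_n+O\big(T(|X_n|+Q_n)\big). \tag{19}$$

The direct contribution of $Q_n$ in (18) decays geometrically. Thus $|\delta\psi|\le CX$ on $[t_n-(m+1)T,t_n)$, and $\delta p(t_n^-)=O(TX)$.

By (13),

$$\tilde x(\tilde t_n^-)-x(t_n^-)=\delta z(t_n^-)+d_nF(x^-)+O(TX+Td_n). \tag{20}$$

Both points on the left lie on $\{H=0\}$, within $O(T)$ of $x^-$. It follows that $d_n=-\ell\,\delta z(t_n^-)+O(TX)$. This proves (15) and gives $d_n+|\tilde J_n-J_n|\le CX$.

**Removing the pulse.** From each solution subtract the response of Section V at its own impact time. Write $v^\circ=v-v^L$, and define $p^\circ,e^\circ,\hat\alpha^\circ,\Psi^\circ$ likewise. The measure $d\Psi^\circ$ has an atom $J_n-J_*=O(T)$ at $t_n$. Its density and the remaining input satisfy

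$$\psi^\circ=\alpha+\varepsilon v^\circ+(\varepsilon-\varepsilon_0)v^L,\qquad v_k^\circ=-\hat\alpha_k^\circ+K\zeta(kT)+Ke_k. \tag{21}$$

If $J_*\ne0$, A2 and (11) give $|\varepsilon-\varepsilon_0|\le C(t-t_n+T)$ after the impact. So $(\varepsilon-\varepsilon_0)v^L$ is bounded. By (2), $v^\circ$ and $\psi^\circ$ are bounded, and hence $p^\circ,e^\circ=O(T)$.

Let $I=[t_n,\bar t_{n+1})$ and $I_0=[t_n,\tilde t_n)$, and let $\|\cdot\|$ be the $L^1(I)$ norm. Set

$$Z=X+\sup_{I\setminus I_0}|\delta z|+\sup_{I_0}|\delta\zeta|,\qquad\mathcal I=\int_{t_n-(m+1)T}^{\bar t_{n+1}}|\delta\psi^\circ|\,dt.$$

The two atoms have size $O(T)$. Their weights and their positions differ by $O(X)$. Against a Lipschitz kernel in $t'/T$, their contributions therefore differ by $O(X)$, on a time interval of length $O(T)$. The jump of $G$ contributes a further $O(T)$ on $I_0$. Proposition 1 thus gives

$$\|\delta\hat\alpha^\circ\|\le\omega\mathcal I+CX,\qquad\|\delta p^\circ\|+\|\delta e^\circ\|\le CT(\mathcal I+X).$$

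By (10), it follows that $\|\delta p\|+\|\delta e\|\le C(T\mathcal I+X)$.

Now take differences in (21). The interval $I_0$ contributes at most $Cd_n$ to $\mathcal I$. Outside $I_0$, the term $(\varepsilon-\varepsilon_0)v^L$ contributes at most $CZ$. Indeed, if $J_*\ne0$, then $|\delta\varepsilon|\le C|\delta z|$ and $\|v^L\|\le C$, while (10) gives $\int(t-t_n+T)|\delta v^L|\,dt\le Cd_n$. We obtain $\mathcal I\le(\vartheta+CT)\mathcal I+CZ$. Therefore

$$\mathcal I+\|\delta v^\circ\|+\|\delta p\|+\|\delta e\|\le CZ,\qquad\|\delta p^\circ\|+\|\delta e^\circ\|\le CTZ. \tag{22}$$

**Through the impacts.** Write (6) as $\dot z=F(z)+\Lambda+(\mathcal R_1,\mathcal R_2)$, where

$$\mathcal R_1=p^\circ AB+BK\big[\zeta(kT)-\zeta(t)+e^\circ+e^L-e_\rho^LB\big],\qquad\mathcal R_2=h(z,p^\circ+p^L)-h(x^+,p^L).$$

By (22), $\|\delta\dot\zeta\|\le CZ$. The difference of $\zeta(kT)-\zeta(t)$ therefore has norm $O(TZ)$. With (10) and (22), this gives $\|\delta\mathcal R_1\|\le CTZ$.

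On $I\setminus I_0$, along the segment joining the values of the two solutions,

$$\partial_z\mathcal R_2=O\big(T+\mu^{(t-t_n)/T}\big),\qquad\partial_{p^\circ}\mathcal R_2=O(1),\qquad\partial_{p^L}\mathcal R_2=O(t-t_n+T).$$

Hence $\int_{I\setminus I_0}|\delta\mathcal R_2|\le CTZ$, again by (10) and (22).

On $I_0$, the first solution satisfies $\dot\eta=f_0(x^+)+h(x^+,p^L)+O(T)$, while $\tilde\Lambda=0$. Apply $\Delta$ to the two points in (20), and integrate the $\zeta$ equation over $I_0$. The result is

$$\delta z(\tilde t_n)=S\,\delta z(t_n^-)+\int_{I_0}\delta\Lambda\,dt+O(TZ).$$

After $\tilde t_n$, we have $\delta\dot z=DF(x^*)\delta z+\delta\Lambda$, up to a term of $L^1$ norm $O(TZ)$. Since $\|\delta\Lambda\|\le CX$, variation of constants gives $Z\le CX+CTZ$. Thus $Z\le CX$.

The transition matrix from $t$ to $\bar t_{n+1}$ is $\Phi_1+O(t-t_n+T)$. By Proposition 2(a),

$$X_{n+1}=\Phi_1S\,\delta z(t_n^-)+\Phi_1\int_{\mathbb R}\delta\Lambda\,dt+O(TX).$$

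Proposition 2(b) and (19) now give (16).

**After the pulse.** From $t_n+P/4$ on, (18) applies again. Its starting values are $O(X/T)$ by (22), because $v^\circ$ is constant on sampling intervals. By (2), $Q_{n+1}\le CX+CT^{-1}\mu^{P/(5T)}X$. This proves (17). ∎

## VII. MAIN RESULTS

**Theorem 1.** *Let A1–A3 hold, and suppose that $\kappa$ is constant. This holds in particular if $J_*=0$, or if $f_0$ is affine in $\xi_\rho$.*

*There are a neighborhood $\mathcal D$ of $x_c$ and constants $T^*,C>0$, $\lambda\in(0,1)$ with the following property. For each $T\in(0,T^*]$, there is a homeomorphism $R_T(s)=s+g_T(s)$ of $\mathbb R$, where $g_T$ has period one and Lipschitz constant at most $CT$. Every solution of (3), (4) starting in $\mathcal D$ satisfies (11) and (12), and has a phase $s_\infty$ such that*

$$|t_n-TR_T^n(s_\infty)|\le C\lambda^n\qquad(n\ge1). \tag{23}$$

*Consequently, there is one number $P_T=P+O(T)$ such that, for all these solutions:*

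1. *$t_n-nP_T$ is bounded in $n$;*
2. *$\limsup_n|t_{n+1}-t_n-P_T|\le CT^2$;*
3. *the sequence of step durations has zero entropy.*

*Proof.* We show that the duration of a late step is determined by $s_n$ modulo one, and depends on it only weakly.

**A cone inequality.** In the setting of Proposition 4, write $X_n=\varphi_nF_c+X_n^\perp$, with $X_n^\perp$ in the stable subspace of $M$. Choose a norm in which $M$ contracts that subspace by a factor $\lambda_0\in(0,1)$. After enlarging $C_*$, (14) and (16) give

$$|\varphi_n+d_n|+|X_n^\perp|\le C_*T,\qquad|\varphi_{n+1}-\varphi_n|\le CT^2. \tag{24}$$

Put $r_n=|X_n^\perp|+C_0TQ_n$, with $C_0$ large. Since $\kappa$ is constant, (15)–(17) give, for some $\lambda_1<1$,

$$\begin{aligned}r_{n+1}&\le\lambda_1r_n+C_1T|\varphi_n|,\\|\varphi_{n+1}-\varphi_n|+|d_n+\varphi_n|&\le C_1(T|\varphi_n|+r_n).\end{aligned} \tag{25}$$

Fix $\lambda_2\in(\lambda_1,1)$ and $\Gamma_0>C_1/(1-\lambda_2)$. For $\Gamma\in\{\Gamma_0,2\Gamma_0\}$ and small $T$,

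$$\begin{aligned}r_{n+1}-\Gamma T|\varphi_{n+1}|&\le(\lambda_1+\Gamma C_1T)r_n-\Gamma T\big(1-C_1T-C_1/\Gamma\big)|\varphi_n|\\&\le\lambda_2\big(r_n-\Gamma T|\varphi_n|\big).\end{aligned} \tag{26}$$

**Comparing two late steps.** Choose one impact of each of two solutions, each preceded by at least $j+1$ settled steps. Give both impacts the index $0$, and shift time so that $|d_0|\le T/2$. Then $|\varphi_0|\le(C_*+1)T$.

By (11), $|d_{n+1}-d_n|\le C_2T$ on settled steps. Take $D=2C_*+2+C_2$. If $|d_n|\le DT$ and $|\varphi_n|\le(C_*+2)T$, then (24) gives $|d_{n\pm1}|\le DT$. We may therefore go backward to the first index $-i$ at which $|\varphi_{-i}|>(C_*+2)T$ or $i=j$. Proposition 4 applies at all indices from $-i$ to $1$, and $r_{-i}\le CT$.

If $i=j$, then (26) gives $r_0\le\Gamma_0T|\varphi_0|+CT\lambda_2^j$.

Otherwise, (24) shows that for some constant $c>0$ we have $i\ge c/T$ and $|\varphi_n|\ge T$ at $n=-i+\lfloor c/T\rfloor$. At this index, (26) gives

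$$r_n\le\Gamma_0T|\varphi_n|+CT\lambda_2^{\lfloor c/T\rfloor}\le2\Gamma_0T|\varphi_n|.$$

By (26) with $\Gamma=2\Gamma_0$, the outer inequality persists up to index $0$.

In both cases $r_0\le2\Gamma_0T|\varphi_0|+CT\lambda_2^j$. Using (25) at indices $0$ and $1$, we conclude that

$$|d_1-d_0|\le CT|d_0|+CT\lambda_2^j. \tag{27}$$

**The circle map.** Increase $\lambda$ in Proposition 3 so that $\lambda\ge\lambda_2$. All steps are settled from an index $n_T$ for which $\lambda^{n_T}$ is comparable to $T$. Put $\tau_n=s_{n+1}-s_n$ and $\epsilon_n=C_3\lambda^n/T$. For large $C_3$, any two solutions and any $n,n'\ge1$ satisfy

$$|\tau_n-\tilde\tau_{n'}|\le C_3T\operatorname{dist}(s_n-\tilde s_{n'},\mathbb Z)+\epsilon_n+\epsilon_{n'}. \tag{28}$$

For $n,n'>n_T$, this is (27). Otherwise it follows from (11).

Following McShane's extension formula [15], define

$$g_T(s)=\inf\big\{\tau_n+\epsilon_n+C_3T\operatorname{dist}(s-s_n,\mathbb Z)\big\},$$

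where the infimum is over all solutions starting in $\mathcal D$ and all $n\ge1$. This function is periodic and has Lipschitz constant at most $C_3T$. By (28), $|g_T(s_n)-\tau_n|\le\epsilon_n$.

Thus $R_T$ is an increasing homeomorphism, its inverse has Lipschitz constant at most $(1-C_3T)^{-1}$, and $|s_{n+1}-R_T(s_n)|\le\epsilon_n$. For small $T$, the limit $s_\infty=\lim_nR_T^{-n}(s_n)$ exists, and

$$|s_n-R_T^n(s_\infty)|\le\sum_{i\ge0}(1-C_3T)^{-i-1}\epsilon_{n+i}\le C\lambda^n/T.$$

This is (23).

Set $P_T=T\operatorname{rot}R_T$. Claim 1 follows from Section III-A, and (11) then gives $P_T=P+O(T)$. The rotation number lies in the range of $g_T$, which has length at most $C_3T$. This gives claim 2. Finally, $\tau_n-g_T(R_T^n(s_\infty))\to0$, and circle homeomorphisms have zero entropy. This gives claim 3. ∎

The next result shows that some condition on $f_0$ is needed whenever $J_*\ne0$.

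**Theorem 2.** *Let A1–A3 hold, with $J_*\ne0$ and $f_0$ affine in $\xi_\rho$. Replace $f_0$ by*

$$f_0^q(\xi,\eta)=f_0(\xi,\eta)+q\,\xi_\rho^2f_0(0,\eta),$$

*which has the same values and first derivatives on $\{\xi=0\}$.*

*Fix an integer $L\ge2$. For every sufficiently large $|q|$, every neighborhood of $x_c$, and all sufficiently small $T$, there are integers $n_0,k_0$ with the following property. For each sequence $(i_n)$ in $\{0,\dots,L-1\}$, some solution starting in that neighborhood satisfies*

$$\Big|\frac{t_{n+1}-t_n}{T}-k_0-3i_n\Big|\le1\qquad(n\ge n_0). \tag{29}$$

*In particular, some solution has step durations of entropy at least $\log L$.*

*Consequently, for any plant satisfying A1–A3, the conclusion of Theorem 1 holds for all smooth $f_0$ with the given restriction $f_0(0,\cdot)$ if and only if $J_*=0$.*

*Proof.* The new kick function is a constant plus $\phi(s)f_0(x^+)$, where

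$$\phi(s)=qJ_*^2\sigma(s),\qquad\sigma(s)=\int\pi(t,s)^2\,dt.$$

The continuous periodic function $\sigma$ does not depend on $q$ or $T$. We claim that it is not constant. For $0<s<1$, we have $\pi(t,s)=1$ on $[s,1)$. On $[1,\infty)$, the function $\pi(\cdot,s)$ is a polynomial in $s$ with coefficients in $L^2$. Hence

$$\sigma(s)=1-s+\int_1^\infty\pi(t,s)^2\,dt.$$

The integral is either constant or a polynomial of even degree at least two. This proves the claim. Choose $|q|$ so large that $\max\phi-\min\phi\ge3L+3$.

Consider the solutions with $x(0)=x^*(P/2+\theta)$, where $\theta$ lies in a small fixed closed interval around zero. All their steps are settled. Compare two of their impacts, each with index at least $n_0=j+2$. Renumber both as $0$ and shift time so that $|d_0|\le T/2$.

By (11), $|d_n|\le C(j+1)T$ for $-j\le n\le1$, so Proposition 4 applies with $D$ depending on $j$. Since $\Phi_1F(x^+)=F_c$, equations (14)–(16) give

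$$X_{n+1}^\perp=MX_n^\perp+O(T^2),\qquad\varphi_{n+1}=\varphi_n+T\big(\phi(\tilde s_n)-\phi(s_n)\big)+O(T^2),$$

and $d_n=-\varphi_n-\ell\Phi_2X_n^\perp+O(T^2)$. The constants in these errors may depend on $j$, but $|X_{-j}^\perp|\le C_*T$ with $C_*$ independent of $j$. Therefore

$$\big|\tilde\tau_0+\phi(\tilde s_0)-\tau_0-\phi(s_0)\big|\le C\lambda_0^j+C_jT.$$

Choose $j$, and then $T$, so that the right side is at most one. Fixing one of the two impacts, we obtain a number $\Omega$ such that

$$|s_{n+1}-s_n-\Omega+\phi(s_n)|\le1\qquad\text{for all }\theta\text{ and }n\ge n_0. \tag{30}$$

Each $s_n$ is continuous in $\theta$, because the output does not jump and all crossings of $\Sigma$ are transversal by (13). Also $t_{n_0}=(n_0-\frac12)P-\theta+O(T)$. So some closed parameter interval is mapped by $s_{n_0}$ onto an interval $[k,k+1]$ with $k\in\mathbb Z$.

Suppose $s_n$ maps a closed parameter interval onto $[k,k+1]$. By (30), its image under $s_{n+1}$ contains

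$$[\,k+\Omega-\max\phi+2,\ \ k+\Omega-\min\phi-1\,].$$

Put $k_0=\lceil\Omega-\max\phi+2\rceil$. The image then contains $[k+k_0+3i,\ k+k_0+3i+1]$ for each $i=0,\dots,L-1$. Choose a closed subinterval that is mapped onto the one with $i=i_n$, and repeat. Any point in the intersection of these nested intervals satisfies (29). A sequence $(i_n)$ containing every finite word gives entropy at least $\log L$.

For the last assertion, Theorem 1 covers $J_*=0$. If $J_*\ne0$, apply the construction above to $f_0(\xi,\eta):=f_0(0,\eta)$. ∎

## VIII. DISCUSSION

**The kick function for the shortest window.** Take $\rho=2$ and $m=3$, as in the simulations of [1], and let $\varepsilon_0=0$. For $0<s<1$, the profile $\pi$ equals $1$ on $[s,1]$. It falls linearly to $s$ on $[1,2]$, and then to $0$ on $[2,3]$. Thus

$$\int\pi\,dt=\frac32,\qquad\int\pi^2\,dt=\frac43-\frac23s(1-s).$$

The area of the transient does not depend on the impact time, but its energy does.

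In this case $\kappa$ is constant exactly when $f_0(pB,\gamma(0))$ is affine for $p$ between $0$ and $J_*$. To see necessity, put $\mathcal H(s)=\int_0^s[h(x^+,J_*a)-a\,h(x^+,J_*)]\,da$. Up to a constant,

$$\kappa(s)=\frac{\mathcal H(1)-\mathcal H(s)}{1-s}+\frac{\mathcal H(s)}s.$$

If this expression is constant, letting $s\to0$ shows that it equals $\mathcal H(1)$. Then $(1-2s)\mathcal H(s)=-s^2\mathcal H(1)$. Setting $s=\frac12$ gives $\mathcal H(1)=0$, and so $\mathcal H\equiv0$.

**Choice of gains and estimator.** Theorem 1 allows every Hurwitz $A_K$, because the estimator cancels the jump $J$ on the time scale of the samples. The proofs use only that the $E_i$ are linear functionals of finitely many samples, exact on polynomials of degree at most $\rho$. Weighted least squares is therefore covered as well.

**Limitations.** The results are local and assume exact measurements and one impact per period. When $J_*\ne0$, the actuator must deliver inputs of order $1/T$. Theorem 1 does not assert that the step durations become periodic. Theorem 2 proves that chaotic step sequences exist, not that they are typical. We do not classify plants whose kick function is nonconstant but small.

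## IX. EXAMPLE

Consider a rimless wheel with massless spokes that rolls down a slope and carries a torso. Normalize the spoke length, total mass and gravity to one. The torso has first moment $b\in(0,1)$ and inertia $I>b^2$ about the hub. A motor applies a torque $u$ between the torso and the wheel. Let $y$ and $\theta$ be the angles of the torso and the stance spoke from the vertical, and put $c=\cos(\theta-y)$.

Take $\xi=(y,\dot y)$ and $\eta=(\theta,\mathcal L)$, where $\mathcal L$ is the angular momentum about the contact point. Then

$$\dot\theta=\frac{\mathcal L-(I+bc)\xi_2}{1+bc},\qquad\dot{\mathcal L}=\sin\theta+b\sin\xi_1,\qquad\beta=\frac{1+bc}{I-b^2c^2}.$$

An impact occurs at $\theta=\theta_1>0$ and resets $\theta$ to $\theta_0<0$, with $\theta_1-\theta_0<\pi/2$. So $f_0$ is affine in $\xi_2$, and A2 holds.

The impact conserves the total angular momentum about the new contact point and that of the torso about the hub. For $\xi=0$, this gives

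$$\mathcal L^+=a\mathcal L^-,\qquad a=\frac{\cos(\theta_1-\theta_0)+b\cos\theta_1}{1+b\cos\theta_1},\qquad J=-\frac{b\sin\theta_0\sin(\theta_1-\theta_0)}{I-b^2\cos^2\theta_0}\,\dot\theta^-.$$

Every impact therefore kicks the torso off the zero dynamics manifold.

As in [4], the zero dynamics has an affine return map. It conserves $\mathcal L^2/2+\mathcal V(\theta)$, where $\mathcal V=\cos\theta+\frac b2\cos^2\theta$. The pre-impact value $\mathcal E=\mathcal L^2/2$ is thus mapped to $a^2\mathcal E+\mathcal V(\theta_0)-\mathcal V(\theta_1)$. Since $0<a<1$, A1 holds whenever the fixed point satisfies $a^2\mathcal E_*>\mathcal V(0)-\mathcal V(\theta_0)$.

For $b=I=0.2$, $\theta_0=-0.1$ and $\theta_1=0.5$, these formulas give $a^2\approx0.725$, $\mathcal E_*\approx0.507$, $\mathcal V(0)-\mathcal V(\theta_0)\approx0.006$ and $J_*\approx0.060$. Along the gait, $6.9<\beta\le7.5$. Theorem 1 therefore applies with the parameters $m=3$ and $K=[-20\ \ {-10}]$ of [1], for every fixed $\hat\beta>3.75$.

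## X. CONCLUSIONS

Under A1–A3 and for small sampling times, the data-driven controller of [1] locally preserves the rhythm of an impacting periodic orbit in two cases. Either the impact on the orbit leaves the controllable states unchanged, or the internal dynamics is affine in the state that jumps. In both cases the impact times follow a circle homeomorphism, and the step durations asymptotically vary by $O(T^2)$. When the state jumps, a sufficiently large quadratic term in the internal dynamics produces chaotic step sequences. Input saturation, measurement noise and several outputs remain to be treated.
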